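# The Price of a Single Rotation in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of a game splits into a potential part and a Hamiltonian part, and a game with only one of the two is easy to solve. This suggests that games with a very simple Hamiltonian part should be tractable. We show that they are not, even when that part is matching pennies between two scalar parameters. For smooth games on $\mathbb R^d$, finding an $\varepsilon$-fixed point then takes $(c/\varepsilon)^{d-5}$ queries, against $(3/\varepsilon)^d$ for exhaustive search. The bound holds for randomized algorithms using derivatives of every order, even if the rotation is known and the fixed point is unique and stable. For finite games, we show that Nash equilibrium is PPAD-complete in *two-player* games whose payoff matrices agree in *all but one entry*. If they also agree in that entry, it suffices to pick the best cell.

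## 1. Introduction

Gradient descent finds an $\varepsilon$-stationary point of a smooth loss in $O(\varepsilon^{-2})$ steps, whatever the dimension. No such guarantee is available when several losses interact. Balduzzi et al. (2018) traced the difficulty to the antisymmetric term in the decomposition $\mathbf H=\mathbf S+\mathbf A$ of the game Hessian. Potential games ($\mathbf A\equiv0$) and Hamiltonian games ($\mathbf S\equiv0$) can each be solved by descending a single function. Their symplectic gradient adjustment combines the two methods, and they expected that understanding how the components interact would yield better algorithms for general games.

This paper determines how much interaction an efficient algorithm can tolerate. A single plane of rotation is already too much.

**Background and problem description.** A nonzero antisymmetric matrix has rank at least two. The smallest departure from a potential game is therefore a constant $\mathbf A$ with two nonzero entries. All players minimize a common loss, and two of them also play matching pennies.

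There is a reason to expect such games to be easy. Freezing one of the two special parameters leaves an ordinary optimization problem, so one might run gradient descent on the rest and bisect on the frozen parameter. The mirror image of this idea works. Bimatrix games that differ from a *zero-sum* game by a rank-one matrix are solved in polynomial time by bisection over linear programs (Adsul et al., 2021).

**Outline and summary of main contributions.** Section 2 describes the mechanism behind our results. As one parameter swings back and forth, the critical points of a potential can be carried along an exponentially long track.

Section 3 treats smooth unconstrained games. Theorem 1 shows that one rotation raises the query complexity from $O(\varepsilon^{-2})$ to $(c/\varepsilon)^{d-5}$. No gradient adjustment, of any order, improves substantially on searching a net.

Section 4 treats bimatrix games $(\mathbf P,\mathbf Q)$, whose Hamiltonian part is $\mathbf P-\mathbf Q$. Theorem 6 shows that equilibrium computation is PPAD-complete when $\mathbf P-\mathbf Q$ has one nonzero entry. The usual way to merge many players into two is to superimpose a zero-sum game of hide-and-seek, whose Hamiltonian part has full rank. We show that one rotation can force two players to mix over arbitrarily many actions (lemma 7), and that the *same* rotation remains available to the game being simulated (lemma 8).

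**Caveat.** Both theorems concern the worst case, and the hard games are not zero-sum. Theorem 6 is for inverse-polynomial accuracy. It leaves constant accuracy open.

**Related work.** Candogan et al. (2013) show that dynamics in near-potential games reach approximate equilibria, with an error governed by the distance to a potential game. We study accuracies below that distance. Letcher et al. (2019) prove local convergence of the symplectic adjustment. Letcher (2021) rules out global convergence for a broad class of update rules, using a game that has no stable fixed point.

Exponential query bounds for *arbitrary* vector fields go back to Hirsch et al. (1989), from whom we take the idea of hiding a path. Chen & Teng (2007) handle randomized algorithms, and Rubinstein (2016) handles the Euclidean norm. For zero-sum games on a cube, Bernasconi & Castiglioni (2026) prove PPAD-hardness, and Bernasconi et al. (2026a) prove a $2^{d^{\Omega(1)}}$ query bound at inverse-polynomial accuracy. Networks that mix coordination and zero-sum interactions are PPAD-hard (Cai & Daskalakis, 2011), even with two teams (Bernasconi et al., 2026b; Anagnostides et al., 2026). None of these constructions bounds the rank of $\mathbf A$ by a constant.

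General bimatrix games are PPAD-complete (Daskalakis et al., 2009; Chen et al., 2009). When $\operatorname{rank}(\mathbf P+\mathbf Q)$ is fixed there is a fully polynomial approximation scheme (Kannan & Theobald, 2010), although exact equilibria can be hard (Mehta, 2014). We know of no earlier hardness result for fixed $\operatorname{rank}(\mathbf P-\mathbf Q)$. Borrowed techniques are credited where they are used.

**Notation.** Players minimize losses. Norms are Euclidean or operator norms unless marked. We write $x=y\pm\theta$ for $|x-y|\le\theta$, $x_+$ for $\max(x,0)$, and $\operatorname{osc}(\mathbf v)$ for $\max_iv_i-\min_iv_i$. The proof of proposition 9 is in the appendix.

## 2. Games with a single rotation

Let player $i$ control the scalar $w_i$ and have loss $\ell_i:\mathbb R^d\to\mathbb R$. The *simultaneous gradient* is $\boldsymbol\xi=(\partial_1\ell_1,\dots,\partial_d\ell_d)$. Its Jacobian $\mathbf H$ has symmetric part $\mathbf S$ and antisymmetric part $\mathbf A$. A point is an **$\varepsilon$-fixed point** if $\|\boldsymbol\xi\|\le\varepsilon$. A fixed point is **strictly stable** if $\mathbf S\succ0$ there. Such a point is a local Nash equilibrium and is locally attracting for $\dot{\mathbf w}=-\boldsymbol\xi$.

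**Definition 1.** *A game has a **single rotation** of strength $a$ if, for some function $\phi$,*
$$\boldsymbol\xi(\mathbf w)=\nabla\phi(\mathbf w)+a\,(w_2,-w_1,0,\dots,0).$$

For instance, take $\ell_1=\phi+aw_1w_2$, $\ell_2=\phi-aw_1w_2$ and $\ell_i=\phi$ otherwise. Any field $\nabla\Psi+2aw_2\mathbf e_1$ has this form, with $\phi=\Psi+aw_1w_2$.

### 2.1. Warmup: a conveyor belt

**Example 1** (a clock). *Let $G(z,t)=z^3/3+(t^2-25)z$ and regard $t$ as a parameter. The critical points in $z$ form the circle $z^2+t^2=25$. The upper half consists of minima and the lower half of maxima.*

*Now add variables $\mathbf x$ and a collection of narrow wells in $\mathbf x$. On the upper half, well $i$ slides from $\mathbf x_i^-$ to $\mathbf x_i^+$ as $t$ increases. On the lower half, it slides from $\mathbf x_i^+$ to $\mathbf x_{i+1}^-$ as $t$ decreases. The critical points at the bottoms of the wells form one long curve, which advances by one well per turn of the clock.*

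### 2.2. Dials and alarms

We call $t$ the *dial*. The potential has many critical points off the belt, and we will not need to locate them. Instead we build an *alarm* $g$, which is negative along the belt until its far end and positive at the other critical points. One more variable $s$ copies $g$. The rotation lets $s$ push the dial without being pushed back, so the dial can rest only where the alarm changes sign. That happens only at the end of the belt.

## 3. Smooth games

Let $\mathcal G(d,a)$ be the class of $C^\infty$ games on $\mathbb R^d$ with a single rotation of strength $a$ such that:

1. $\|\mathbf H\|\le1$ everywhere;
2. $\langle\boldsymbol\xi(\mathbf w),\mathbf w\rangle>0$ whenever $\|\mathbf w\|\ge1$;
3. there is exactly one fixed point, and it is strictly stable.

A query at $\mathbf w$ returns $\phi(\mathbf w)$ and all its derivatives. The algorithm knows $a$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge6$, $0<a\le c$ and $0<\varepsilon\le ca$. A randomized algorithm that finds an $\varepsilon$-fixed point of every game in $\mathcal G(d,a)$ with probability at least $\frac12$ needs at least $(ca/\varepsilon)^{d-5}$ queries in the worst case.*

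The exponent is sharp up to the additive constant, and the threshold $\varepsilon\approx a$ is sharp up to a constant factor.

**Proposition 2.** *For $\varepsilon\le1$, $(3/\varepsilon)^d$ queries suffice. If also $\varepsilon\ge2a$, then $O(\varepsilon^{-2})$ queries suffice.*

*Proof.* For the first claim, search an $\varepsilon$-net of the unit ball. For the second, run projected gradient descent on $\phi$ over the ball. In $O(\varepsilon^{-2})$ steps it finds $\mathbf w$ with $\|\nabla\phi(\mathbf w)+\mathbf n\|\le\varepsilon/2$ for some $\mathbf n$ in the normal cone at $\mathbf w$. Property 2 gives $\langle\nabla\phi,\mathbf n\rangle\ge0$. Hence $\|\nabla\phi\|\le\varepsilon/2$ and $\|\boldsymbol\xi\|\le\varepsilon/2+a\le\varepsilon$. $\square$

The rest of this section proves theorem 1. All implied constants are absolute.

### 3.1. Hiding the end of a path

We hide a path in a fixed graph of low degree. Low-degree host graphs were used for a similar purpose by Göös & Rubinstein (2018).

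For vertices $u,u'$ of the cube $\{0,1\}^n$, let $\pi(u,u')$ be the unit flow along the path that corrects bits from left to right. For each square face $F$, let $\partial F$ be a unit circulation around it. Choose a vertex $v$ and integers $U_F\in\{1,\dots,160n^2\}$ independently and uniformly, and set
$$f_{v,U}=\pi(0,v)+\sum_FU_F\,\partial F .$$
A *vertex query* returns the flow on the edges at one vertex.

**Lemma 3.** *An algorithm making $q$ vertex queries to $f_{v,U}$ queries $v$ with probability at most $\frac1{10}+2q(n+1)2^{-n}$.*

The proof combines a two-sided adversary argument (Aaronson, 2006) with routing through a random intermediate vertex (Valiant, 1982).

*Proof.* We may assume the algorithm is deterministic. Draw $v,u,v'$ independently and uniformly. The flow $\pi(0,v)+\pi(v,u)+\pi(u,v')-\pi(0,v')$ comes from a closed walk of length at most $4n$. Sorting its steps by coordinate, using adjacent swaps, expresses it as $\sum k_F\partial F$ with $\sum|k_F|\le16n^2$.

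Given $v,u,v'$, couple two uniform arrays $U,U'$ so that $U'=U+k$ with probability at least $\frac9{10}$. In that event
$$f_{v',U'}=f_{v,U}+\pi(v,u)+\pi(u,v').$$
The run on $f_{v,U}$ is independent of $(u,v')$, and each of the $n+1$ stages of $\pi(u,v')$ is a uniform vertex. So this run queries that path with probability at most $q(n+1)2^{-n}$. The same bound holds for the run on $f_{v',U'}$ and the path $\pi(v,u)$.

If the coupling succeeds and neither event occurs, then by induction the two runs make the same queries. These avoid both paths, and so avoid $v$. $\square$

Next we turn the flow into a path. Place $160n^3$ parallel arcs along each directed edge of the cube. Add an *entry* arc into $0$ and an *exit* arc out of every vertex. Call all these arcs **nodes**. A pair of nodes $(i,j)$ is **admissible** if $i$ ends where $j$ begins. There are $O(2^nn^4)$ nodes, each in $O(n^4)$ admissible pairs.

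The flow $f$ *activates* the first $f(e)$ arcs along each directed edge with $f(e)>0$, together with the entry and the exit at $v$. At every vertex, equally many active arcs enter and leave. Match them in a fixed order. This gives a successor relation on the active nodes, consisting of one path from the entry to the exit at $v$ and possibly some cycles. Two vertex queries determine whether a node is active, and its predecessor and successor.

### 3.2. Packing the belt

Let $m=d-3$ and let $r>0$ be smaller than a suitable absolute constant. Fix a smooth $\tau:\mathbb R\to[0,1]$ that equals $0$ for $t\le-2$ and $1$ for $t\ge-1$. Each node $i$ will receive two points $\mathbf x_i^\pm\in\mathbb R^m$. A **stroke** is a curve
$$\boldsymbol\gamma_{ij}(t)=\tau(t)\,\mathbf x_i^++(1-\tau(t))\,\mathbf x_j^-,$$
where either $j=i$ (an *upper* stroke) or $(i,j)$ is admissible (a *lower* stroke).

**Lemma 4.** *There is an absolute constant $C$ such that, if $C2^nn^{12}(8r)^{m-1}\le1$, the points can be chosen as follows. The entry has $\mathbf x^-=0$, all other points have norm in $[4,6]$, and*
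$$\|\boldsymbol\gamma_{ij}(t)-\boldsymbol\gamma_{i'j'}(t)\|\ge3r\qquad\text{for all }t,\text{ whenever }i\ne i'\text{ and }j\ne j'.$$

*Proof.* Draw the other points independently and uniformly from a unit ball centred at distance $5$ from the origin. In any pair of strokes as above, one stroke has two random endpoints. For fixed $\tau$, one of these has weight at least $\frac12$. So the two strokes are within $4r$ at that value of $\tau$ with probability at most $(8r)^m$.

Their difference is $12$-Lipschitz in $\tau$. A union bound over $O(1/r)$ values of $\tau$ shows that the pair violates the claim with probability $O((8r)^{m-1})$. Each such event shares a random point with $O(2^nn^{12})$ others. The local lemma (Erdős & Lovász, 1975) says that events of probability at most $p$, each independent of all but $D$ of the others, can all be avoided if $4pD\le1$. $\square$

### 3.3. The game

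The variables are $\mathbf p=(\mathbf x,z)\in\mathbb R^{m+1}$, the dial $t$, and $s$. All auxiliary functions below are smooth and independent of $m$ and $r$, unless $r$ appears in their definition. Cutoffs take values in $[0,1]$.

**The clock.** We stop the clock at the start of the belt. Let $h(t)=t$ for $t\ge-2$, let $h(t)=-3$ for $t\le-4$, and let $h\in[-3,-2]$ in between. Let $\chi(\mathbf x)$ be a radial cutoff that equals $1$ for $\|\mathbf x\|\le1$ and $0$ for $\|\mathbf x\|\ge2$. Put
$$\tilde t=t+\chi(\mathbf x)(h(t)-t),\qquad G=z^3/3+(\tilde t^{\,2}-25)z .$$

**The tubes.** An upper stroke is active if its node is. A lower stroke $ij$ is active if $j$ succeeds $i$. The *first* and *last* strokes are the upper strokes of the entry and of the active exit. The first stroke has width $\sigma(t)=r+(1-r)(-2-h(t))$ for $t\le-2$, smoothed so that $r\le\sigma\le1$, $\sigma=r$ for $t\ge-2$ and $\sigma=1$ for $t\le-4$. Concretely, take $\sigma(t)=1-(1-r)\tau(t+1)$. Every other stroke has width $\sigma=r$. For a stroke $\boldsymbol\gamma$ define
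$$\boldsymbol\rho=\Big(\frac{\mathbf x-\boldsymbol\gamma(t)}{\sigma},\;z^2+\tilde t^{\,2}-25\Big).$$
Its **tube** is $\{\|\boldsymbol\rho\|<1,\ z>-1\}$ for an upper stroke and $\{\|\boldsymbol\rho\|<1,\ z<1\}$ for a lower stroke. On the first tube $\tilde t=h(t)$, and on all others $\tilde t=t$. Every tube lies in $\{\|\mathbf p\|<9,\ t<6\}$, and only the first meets $\{t\le-6\}$.

By lemma 4, active tubes of the same kind are disjoint. An upper and a lower tube can meet only where $|z|<1$. There $|t|>4$ and the strokes are at rest. So the active lower tube $ij$ meets only the upper tube of $i$, at $t>4$, and the upper tube of $j$, at $t<-4$. In these regions the tubes coincide over $|z|<1$, and so do their maps $\boldsymbol\rho$.

Thus $\boldsymbol\rho$ is a well-defined smooth map on the union $\mathcal U$ of the active tubes. Its norm tends to $1$ at the boundary of $\mathcal U$, except at the loose end of the last tube, where $t>4$.

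**The potential.** Let $\kappa$ be a cutoff that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[\frac34,\infty)$. On $\mathcal U$ set
$$W=\kappa(\|\boldsymbol\rho\|)\,\frac r{2\sigma}\|\mathbf x-\boldsymbol\gamma(t)\|^2,$$
with an extra factor $\kappa(t/2)$ on the last tube. Extended by zero, $W$ is smooth. The first two derivatives of $\boldsymbol\rho$ are $O(1/\sigma)$ and $O(1/\sigma^2)$, so $\nabla W=O(r)$ and $\nabla^2W=O(1)$.

Let $\mu$ be a product of cutoffs in $t$ and $\|\mathbf p\|$. It equals $1$ if $|t|\le6$ and $\|\mathbf p\|\le9$, and equals $0$ if $|t|\ge7$ or $\|\mathbf p\|\ge10$. With $\mathbf p_0=(0,4)$, define
$$\Phi=\mu\,(rG+W)+(1-\mu)\,\tfrac r2\|\mathbf p-\mathbf p_0\|^2+\omega(\|\mathbf p\|).$$
Whatever the function $\omega$, we have $|\partial_t\Phi|\le(K-1)r$ for an absolute constant $K\ge8$. Choose $\omega$ even and convex with bounded second derivative, so that $\omega=0$ on $[-10,10]$ and $\omega'(u)\ge Ku$ for $u\ge20$.

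**The alarm.** Let $e_0$ be odd and nondecreasing, with $e_0'(0)=1$ and $e_0=1$ on $[2,\infty)$. Put $e=e_0(Kt/2r)$ on the last tube and $e=-1$ on the others. Let $V=\kappa(2\|\boldsymbol\rho\|)(1-e)$ on $\mathcal U$ and $V=0$ elsewhere. Let $\nu(t)$ be a cutoff that equals $1$ for $t\ge-7$ and $0$ for $t\le-8$. The alarm is
$$g=\nu\,(2-V)-1\in[-1,1].$$
It is smooth, with $\nabla g=O(1/r)$ and $\nabla^2g=O(1/r^2)$. It equals $\operatorname{sign}t$ for $|t|\ge8$.

**Lemma 5.** *Suppose $\|\nabla_{\mathbf p}\Phi\|\le r/100$. Then either $|g|=1$, or the point lies in the last tube and satisfies $|t|<\frac12$, $\nabla_{\mathbf p}\Phi=r\boldsymbol\rho$ and $g=e$.*

*Proof.* If $t\ge-7$ and $V=0$, then $g=1$.

Suppose $t\ge-6$ and $V\ne0$. Then $\|\boldsymbol\rho\|<\frac12$, and $t<\frac12$ if the point is in the last tube. So $\mu$ and the cutoffs in $W$ equal $1$, and $\nabla_{\mathbf p}\Phi=r\boldsymbol\rho$. Hence $\|\boldsymbol\rho\|\le\frac1{100}$ and $g=e$. This is $\pm1$ unless the point is in the last tube with $|t|<\frac12$.

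In the remaining cases $t<-6$, and either $V\ne0$ or $t<-7$. If $V\neq0$, the point is in the first tube, $z>0$, and
$$\nabla_{\mathbf p}\Phi=r\big(\mathbf x,\ (z-4)(\mu(z+4)+1-\mu)\big).$$
If $t<-7$, then $\nabla_{\mathbf p}\Phi=r(\mathbf p-\mathbf p_0)+\nabla\omega(\|\mathbf p\|)$, and the two terms have nonnegative inner product. Either way $\|\nabla_{\mathbf p}\Phi\|\ge r\|\mathbf p-\mathbf p_0\|$. So $\|\mathbf p-\mathbf p_0\|\le\frac1{100}$, which gives $V=2$ and $g=-1$. $\square$

*Proof of theorem 1.* Take $t$ and $s$ as the first two coordinates and set
$$\boldsymbol\xi=\nabla\Big[\Phi+r^2\log\cosh(s/r-g)+\omega(s)+\omega(t)\Big]+Ks\,\mathbf e_t .$$
This has a single rotation of strength $K/2$. The derivative bounds give $\|\mathbf H\|=O(1)$. The choice of $\omega$ gives $\langle\boldsymbol\xi,\mathbf w\rangle\ge\frac K2\|\mathbf w\|^2-O(1+\|\mathbf w\|)$, which is positive for $\|\mathbf w\|\ge R$, an absolute constant.

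*Approximate fixed points.* Suppose $\|\boldsymbol\xi\|\le c_1r$ for a small absolute constant $c_1$. We have $\xi_s=r\tanh(s/r-g)+\omega'(s)$, and the two terms never have opposite signs. So $|s/r-g|\le2c_1$, and the $\log\cosh$ term contributes $O(c_1r)$ to the other components. For small $c_1$ it follows that
$$\|\nabla_{\mathbf p}\Phi\|\le r/100,\qquad|\partial_t\Phi+Krg+\omega'(t)|<r .$$
Now $\omega'(t)$ vanishes or has the sign of $g$, and $|\partial_t\Phi|\le(K-1)r$. Therefore $|g|\ne1$. By lemma 5 the point is in the last tube, with $|t|<\frac12$.

*Uniqueness and stability.* At an exact fixed point the same argument gives $s=re$, $\boldsymbol\rho=0$ and $2tz+Ke(t)=0$ with $z>0$. The only solution is $t=s=0$, $z=5$, $\mathbf x=\mathbf x^+_{\rm exit}$, and it is indeed a fixed point. There the quadratic form of $\mathbf S$, evaluated on a direction $(\mathbf x,z,t,s)$, is
$$\|\mathbf x\|^2+10r(z^2+t^2)+(s-Kt/2)^2+Kst=\|\mathbf x\|^2+10r(z^2+t^2)+s^2+K^2t^2/4 .$$
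This is positive definite.

*Queries.* The points $\mathbf x_i^\pm$ do not depend on the flow. Suppose a queried point lies in the closure of the tube of a stroke $ij$, active or not. By lemma 4, any other such stroke has first index $i$ or second index $j$. So four vertex queries determine the game near that point. A point outside all closed tubes needs no vertex queries. The upper tubes of distinct exits are disjoint, so a $c_1r$-fixed point reveals $v$. By lemma 3, finding one takes $\Omega(2^n/n)$ queries.

Take the largest $n$ allowed by lemma 4. Since $n\le m\log_2(1/r)$, we have $n^{13}\le 2^{O(m)}/r$. The number of queries is therefore at least $(c_2/r)^{m-2}$ for an absolute constant $c_2$.

Finally, replace $\boldsymbol\xi(\mathbf w)$ by $\frac{2a}{KR}\boldsymbol\xi(R\mathbf w)$ and set $r=KR\varepsilon/(2ac_1)$. For small $c$ the resulting game lies in $\mathcal G(d,a)$, and the bound is at least $(ca/\varepsilon)^{d-5}$. $\square$

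## 4. Bimatrix games

Two players now choose probability vectors $\mathbf x,\mathbf y$ and lose $\mathbf x^\intercal\mathbf P\mathbf y$ and $\mathbf x^\intercal\mathbf Q\mathbf y$. The off-diagonal block of $\mathbf A$ is $\frac12(\mathbf P-\mathbf Q)$. If $\mathbf P=\mathbf Q$, a smallest entry is an exact equilibrium.

**Theorem 6.** *For some constant $C$, it is PPAD-complete to find an $N^{-C}$-approximate Nash equilibrium of a bimatrix game with at most $N$ actions per player and losses in $[0,1]$, even if $\mathbf P$ and $\mathbf Q$ agree everywhere except in one entry.*

The proof passes through games with many players on each side.

**Definition 2.** *A **block game** is a pair of matrices $(\mathbf P,\mathbf Q)$ whose rows and columns are partitioned into nonempty blocks. Each block is a player, who chooses a distribution on that block. Let $\mathbf x$ and $\mathbf y$ be the concatenated row and column distributions. Row $k$ has loss $(\mathbf P\mathbf y)_k$ and column $l$ has loss $(\mathbf Q^\intercal\mathbf x)_l$. In an **$\varepsilon$-equilibrium**, every action that is used has loss within $\varepsilon$ of the best in its block.*

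Bimatrix games have one block per side. For such games with losses in $[0,1]$, an $\varepsilon$-equilibrium can be computed from any $\varepsilon^2/8$-approximate Nash equilibrium, and both problems lie in PPAD (Chen et al., 2009). So it suffices to prove hardness for $\varepsilon$-equilibria.

### 4.1. One rotation forces full support

**Definition 3.** *An $n\times n$ bimatrix game with $n\ge2$ and entries in $[-1,1]$ is a **$\sigma$-frame** if both players use all their actions in every $\sigma$-equilibrium.*

**Example 2** (a frame with one disagreement). *The game*
$$\mathbf P_0=\frac12\begin{pmatrix}-2&1\\-1&0\end{pmatrix},\qquad\mathbf Q_0=\frac12\begin{pmatrix}2&1\\-1&0\end{pmatrix}$$
*is a $\frac14$-frame. Each pure action has a unique best response, by a margin of $\frac12$, and the best responses form a cycle.*

**Lemma 7.** *For odd $n\ge3$ there is an explicit $n\times n$ frame with $\sigma=1/(200n^2)$ and $\operatorname{rank}(\mathbf P_0-\mathbf Q_0)=1$.*

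*Proof.* Let $q=1-1/n$, $\beta=q^n\ge\frac14$ and $u_j=(-q)^j$. Define
$$(\mathbf P_0)_{jk}=\begin{cases}-\beta u_ju_k&k\ge j\\ \phantom{-\beta}u_ju_k&k<j\end{cases}\qquad(\mathbf Q_0)_{jk}=\begin{cases}-u_ju_k&k\ge j\\ \beta u_ju_k&k<j.\end{cases}$$
Then $\mathbf P_0-\mathbf Q_0=(1-\beta)\mathbf u\mathbf u^\intercal$. The negated losses of column $k$ and row $j$ are
$$\pi_k=u_k\Big(\sum_{j\le k}u_jx_j-\beta\sum_{j>k}u_jx_j\Big),\qquad\pi'_j=u_j\Big(\beta\sum_{k\ge j}u_ky_k-\sum_{k<j}u_ky_k\Big).$$
Since $u_n=-\beta$, these formulas give $\pi_0=\pi_n$ and $\pi'_{n+1}=\pi'_1$. We may therefore read their indices cyclically. For $1\le j,k\le n$,
$$\pi_k+q\pi_{k-1}=(1+\beta)q^{2k}x_k,\qquad\pi'_{j+1}+q\pi'_j=(1+\beta)q^{2j+1}y_j .\tag{1}$$
Summing (1) shows that $\max\pi$ and $\max\pi'$ are at least $1/(128n)$.

If $x_k=0$, two applications of (1) give $\pi_k=-q\pi_{k-1}\le q^2\pi_{k-2}\le q^2\max\pi$. So column $k$ is worse than the best column by at least $1/(128n^2)>\sigma$, and $y_k=0$ in any $\sigma$-equilibrium. In the same way, $y_k=0$ implies $x_{k+1}=0$. One unused action would thus make all actions unused. $\square$

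### 4.2. Reusing the rotation

The next lemma transfers a rank-one Hamiltonian part into that of any frame, by adding only *common* losses.

**Lemma 8** (substitution). *Let $(\mathbf P_0,\mathbf Q_0)$ be an $n\times n$ $\sigma$-frame. Let $(\mathbf P,\mathbf Q)$ be a block game with $n$ players per side and $\mathbf P-\mathbf Q=\mathbf a\mathbf b^\intercal$. Let $Z\ge2$ bound $1/\sigma$, $1/\varepsilon$, the number of actions and the magnitudes of the entries of $\mathbf Q,\mathbf a,\mathbf b$. In polynomial time one can construct a bimatrix game $(\mathbf P',\mathbf Q')$ on the same rows and columns, with entries in $[-2,2]$, and $\varepsilon'=Z^{-O(1)}$, such that:*

1. *on block $(i,j)$, every entry of $\mathbf P'-\mathbf Q'$ equals $(\mathbf P_0-\mathbf Q_0)_{ij}$;*
2. *every $\varepsilon'$-equilibrium gives each block positive mass, and its conditional distributions form an $\varepsilon$-equilibrium of $(\mathbf P,\mathbf Q)$.*

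The idea is that the play inside the blocks displaces the masses of the blocks, and the displaced masses act back on the play. The frame makes this response asymmetric.

*Proof.* Let $(\mathbf x^*,\mathbf y^*)$ be an exact equilibrium of the frame. It has full support, so both players are indifferent among all their actions. We need three facts.

*(i) All entries of $\mathbf x^*$ and $\mathbf y^*$ exceed $\sigma/4$.* Otherwise, moving the mass of a small entry to another action gives a $\sigma$-equilibrium without full support.

*(ii) If the entries of $\boldsymbol\delta$ sum to zero, then $\operatorname{osc}(\mathbf P_0\boldsymbol\delta)$ and $\operatorname{osc}(\mathbf Q_0^\intercal\boldsymbol\delta)$ are at least $\frac\sigma2\|\boldsymbol\delta\|_1$.* Move $\mathbf y^*$ along $\boldsymbol\delta$ to the boundary of the simplex, an $\ell_1$-distance of at most $2$. The result cannot form a $\sigma$-equilibrium with $\mathbf x^*$, so the row losses must have spread by more than $\sigma$. The other claim is symmetric. In particular, the linear indifference equations determine $\mathbf x^*$ and $\mathbf y^*$.

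*(iii) For some $\mathbf v=\mathbf e_i-\mathbf e_1$ and $\mathbf w=\mathbf e_j-\mathbf e_1$, the numbers $p_0=\mathbf v^\intercal\mathbf P_0\mathbf w$ and $q_0=\mathbf v^\intercal\mathbf Q_0\mathbf w$ differ by more than $\sigma/2$.* Otherwise $(\mathbf P_0-\mathbf Q_0)_{ij}=\theta_i+\theta_j'\pm\sigma/2$ for some $\theta,\theta'$. A minimizer of $(\mathbf Q_0)_{ij}+\theta_i$ would then be a pure $\sigma$-equilibrium.

Let $\mathbf h=-\mathbf P_0\mathbf w+\text{const}$ and $\mathbf f=-\mathbf Q_0^\intercal\mathbf v+\text{const}$, with the constant vectors chosen so that $\mathbf h^\intercal\mathbf x^*=\mathbf f^\intercal\mathbf y^*=0$. Note that $\mathbf h^\intercal\mathbf v=-p_0$ and $\mathbf f^\intercal\mathbf w=-q_0$. For row $k$ in block $i$ and column $l$ in block $j$, put
$$\hat a_k=\frac{a_k}{x_i^*},\qquad\hat b_l=\frac{b_l}{(p_0-q_0)y_j^*},\qquad\hat Q_{kl}=\frac{Q_{kl}}{x_i^*y_j^*},$$
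$$T_{kl}=\lambda\big(\hat a_kf_j+h_i\hat b_l\big)+\lambda^2\big(\hat Q_{kl}+p_0\hat a_k\hat b_l\big).$$
Set $P'_{kl}=(\mathbf P_0)_{ij}+T_{kl}$, $Q'_{kl}=(\mathbf Q_0)_{ij}+T_{kl}$ and $\varepsilon'=\lambda^3$. Claim 1 is immediate. Below, $O(\cdot)$ hides factors polynomial in $Z$ and independent of $\lambda$, and $\lambda=Z^{-O(1)}$ is sufficiently small.

Let $(\mathbf x,\mathbf y)$ be an $\varepsilon'$-equilibrium with block masses $(\bar{\mathbf x},\bar{\mathbf y})$. Write $\alpha=\hat{\mathbf a}^\intercal\mathbf x$ and $\beta=\hat{\mathbf b}^\intercal\mathbf y$. The losses of row $k$ and column $l$ are
$$\begin{aligned}&\big[(\mathbf P_0\bar{\mathbf y})_i+\lambda\beta h_i\big]+\lambda\hat a_k\,\mathbf f^\intercal\bar{\mathbf y}+\lambda^2\big((\hat{\mathbf Q}\mathbf y)_k+p_0\beta\hat a_k\big),\\&\big[(\mathbf Q_0^\intercal\bar{\mathbf x})_j+\lambda\alpha f_j\big]+\lambda\hat b_l\,\mathbf h^\intercal\bar{\mathbf x}+\lambda^2\big((\hat{\mathbf Q}^\intercal\mathbf x)_l+p_0\alpha\hat b_l\big).\end{aligned}\tag{2}$$
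The masses form an $O(\lambda)$-equilibrium of the frame, so every block is used. By (ii), $\bar{\mathbf x}=\mathbf x^*+O(\lambda)$ and $\bar{\mathbf y}=\mathbf y^*+O(\lambda)$. Everything outside the square brackets in (2) is therefore $O(\lambda^2)$.

Since every block is used, the brackets on each side agree up to $O(\lambda^2)$. For the rows this says $\operatorname{osc}\big(\mathbf P_0(\bar{\mathbf y}-\mathbf y^*-\lambda\beta\mathbf w)\big)=O(\lambda^2)$, and similarly for the columns. Applying (ii) again,
$$\bar{\mathbf y}=\mathbf y^*+\lambda\beta\mathbf w+O(\lambda^2),\qquad\bar{\mathbf x}=\mathbf x^*+\lambda\alpha\mathbf v+O(\lambda^2).$$
Hence $\mathbf f^\intercal\bar{\mathbf y}=-\lambda\beta q_0+O(\lambda^2)$ and $\mathbf h^\intercal\bar{\mathbf x}=-\lambda\alpha p_0+O(\lambda^2)$.

Let $\tilde{\mathbf x},\tilde{\mathbf y}$ be the conditional distributions, so that $x_k=x_i^*\tilde x_k+O(\lambda)$ and $y_l=y_j^*\tilde y_l+O(\lambda)$. Up to terms that are constant on each block, (2) becomes
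$$\frac{\lambda^2}{x_i^*}\big((\mathbf Q+\mathbf a\mathbf b^\intercal)\tilde{\mathbf y}\big)_k+O(\lambda^3),\qquad\frac{\lambda^2}{y_j^*}\big(\mathbf Q^\intercal\tilde{\mathbf x}\big)_l+O(\lambda^3).$$
So $(\tilde{\mathbf x},\tilde{\mathbf y})$ is an $O(\lambda)$-equilibrium of $(\mathbf P,\mathbf Q)$. $\square$

### 4.3. From rank one to one entry

The appendix builds a piecewise-linear version of the conveyor belt and proves the following.

**Proposition 9.** *It is PPAD-hard to find an $\varepsilon$-equilibrium of a block game with $\mathbf P-\mathbf Q=\mathbf a\mathbf b^\intercal$, where $1/\varepsilon$ and the entries of $\mathbf Q,\mathbf a,\mathbf b$ are polynomially bounded in the number of actions.*

*Proof of theorem 6.* Start with a game from proposition 9. Add dummy players, each with one action and zero entries, until both sides have the same odd number $n\ge3$ of players. Substitute this game into the frame of lemma 7. The result is a bimatrix game whose two loss matrices differ by a matrix of rank one.

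Now add one dummy player to each side of this bimatrix game. Substitute it into the frame of example 2, with the dummies as the first blocks. By claim 1 of lemma 8, the two new loss matrices differ only in block $(1,1)$, which is a single entry.

Each substitution changes the accuracy polynomially. A common affine map places the losses in $[0,1]$. $\square$

## 5. Discussion

The two components of the Hessian are far from interchangeable. In bimatrix games, a potential part of fixed rank admits a fully polynomial approximation scheme. A Hamiltonian part with one nonzero entry admits none, unless PPAD is solvable in polynomial time.

For smooth games, the rank, sparsity and constancy of $\mathbf A$ do not help, and neither does the promise of a unique stable fixed point. Within the class we study, what matters is the strength of the rotation relative to the accuracy. If it is smaller by a constant factor, it can be ignored. If it is larger by a constant factor, the problem is exponential. Efficient global guarantees for gradient adjustments must therefore also restrict the potential part, or the way it couples to the rotation.

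Two questions remain. What is the exact exponent in theorem 1, between $d-5$ and $d$? And do the games of theorem 6 admit a polynomial-time algorithm for each fixed accuracy?

# APPENDIX

## A. Proof of proposition 9

Symbols in this appendix are independent of those in section 3. A point $\mathbf w$ of a box is **$\varepsilon$-stationary** for a field $\boldsymbol\xi$ if, for every $k$:

- $\xi_k\le\varepsilon$ unless $w_k$ is at the lower end of its interval;
- $\xi_k\ge-\varepsilon$ unless $w_k$ is at the upper end.

We repeatedly use the following consequence. If $\xi_k=\kappa(w_k-a)$ with $\kappa>0$, then $w_k$ is within $\varepsilon/\kappa$ of the projection of $a$ onto its interval.

### A.1. Shallow circuits

We reduce from End-of-Line, the defining problem of PPAD (see Daskalakis et al., 2009). The input is a pair of circuits $\mathrm{suc},\mathrm{pre}:\{0,1\}^m\to\{0,1\}^m$ with $\mathrm{suc}(\mathrm{pre}(0))\ne0$. A solution is a string $v$ with $\mathrm{pre}(\mathrm{suc}(v))\ne v$, or a string $v\ne0$ with $\mathrm{suc}(\mathrm{pre}(v))\ne v$.

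The next lemma is essentially in Rubinstein (2016), and rests on reversible computation (Bennett, 1973).

**Lemma 10.** *End-of-Line remains PPAD-hard for circuits of constant depth and unbounded fan-in.*

*Proof.* The *forward transcript* of $v$ lists the $L$ gate values that arise in computing $\mathrm{suc}(v)$ and then $\mathrm{pre}(\mathrm{suc}(v))$. The *backward transcript* does the same for $\mathrm{pre}(v)$ and then $\mathrm{suc}(\mathrm{pre}(v))$.

The new vertices are pairs $(v,k)$ with $-L\le k\le L$. Such a pair is encoded by $v$, the number $k$ in unary, and the first $|k|$ entries of the forward transcript (if $k\ge0$) or the backward transcript (if $k<0$), padded with zeros. Join $(v,k)$ to $(v,k+1)$. Join $(v,L)$ to $(v',-L)$ when $\mathrm{suc}(v)=v'$ and $\mathrm{pre}(v')=v$. In that case the two transcripts agree after exchanging their two parts.

Validity of an encoding is a conjunction of local checks. Each move evaluates one gate, erases one gate, or compares and permutes bits. All of this takes constant depth. Give invalid strings self-loops, and send missing moves to a fixed invalid string. Translate the encodings so that $(0,-L)$ becomes $0$. Every solution of the new instance then has the form $(v,\pm L)$ with $v$ a solution of the old one. $\square$

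### A.2. A quadratic conveyor belt

**Lemma 11.** *From an instance as in lemma 10 one can construct:*

- *a quadratic $\Phi(\mathbf w,t)$, with $\mathbf w$ in a box and $t\in[-5,5]$;*
- *a constant-depth formula $g(\mathbf w,t)$, built from affine functions by $\max$ and $\min$;*
- *numbers $\varepsilon,\gamma>0$.*

*All sizes and coefficients, and $1/\varepsilon$ and $1/\gamma$, are polynomially bounded. Whenever $\mathbf w$ is $\varepsilon$-stationary for $\nabla_{\mathbf w}\Phi(\cdot,t)$:*

*(a) if $t=5$, then $g\ge\gamma$;*

*(b) if $t=-5$, then $g\le-\gamma$;*

*(c) if $|g|<\gamma$, then a solution can be read from $\mathbf w$.*

Encoding clipped linear gates in a quadratic program with slack variables follows Fearnley et al. (2025). Our circuit has feedback loops, so we use gates that exert no force on their inputs when they are correct.

*Proof.*

**The circuit.** Write $[\![a]\!]$ for the projection of $a$ onto $[0,1]$. Gate $j$ has a value $y_j\in[0,1]$ and an input $a_j$. The input is affine in the other values, the dial $t$, and a clock variable $z\in[-5,5]$. The intended value is $[\![a_j]\!]$.

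An OR gate on literals $\ell$ has input $3\sum\ell-1$. An AND gate has input $2-3\sum(1-\ell)$. A literal is $y_k$ or $1-y_k$. Four signal gates $\alpha,\beta,\tau,\rho$ have respective inputs
$$3(z+1),\qquad3(1-z),\qquad t,\qquad M_2(-t-4).$$

There are two registers $X,Y$ of $m$ gates each. A copy of $\mathrm{suc}$ reads $X$ and has output gates $X^+$. A copy of $\mathrm{pre}$ reads $Y$ and has output gates $Y^-$. Each register gate is an OR of three AND gates:
$$\begin{aligned}Y_i&=(Y_i\wedge\beta)\vee(\alpha\wedge\neg\tau\wedge X_i)\vee(\alpha\wedge\tau\wedge X_i^+),\\X_i&=(X_i\wedge\alpha)\vee(\beta\wedge\neg\tau\wedge Y_i)\vee(\beta\wedge\tau\wedge Y_i^-).\end{aligned}$$
We call the first AND in each line a *hold gate*. The input of every register gate also receives a reset term $-M_1\rho$. Here $M_1=12N+20$, where $N$ counts the occurrences of literals, and $M_2=4mM_1+2$.

Let $B$ be the sum of the absolute values of all coefficients of all inputs. Let $D$ be four plus twice the larger depth of $\mathrm{suc}$ and $\mathrm{pre}$. Set
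$$\eta=10^{-3},\qquad\delta=10^{-6}/B,\qquad\gamma=\delta/2,\qquad\varepsilon=\delta/\big(36(B+1)^D\big).$$

**The potential.** Introduce slack variables $p_j,q_j,k_1,k_2,k_3\in[0,10B]$, and put $b=-z-6\sum_iY_i$. Define
$$\begin{aligned}\Phi={}&\sum_j\Big[\tfrac12(y_j-a_j)^2+\tfrac12p_j^2+p_ja_j+\tfrac12q_j^2-q_j(a_j-1)\Big]\\&+\eta\Big[\tfrac12(z-3)^2+\tfrac12k_1^2+k_1(z+t)+\tfrac12k_2^2+k_2(z-t)+(k_3+b)^2\Big].\end{aligned}$$
The second line is a square version of the clock. Its last term stops the clock when $Y=0$.

**The alarm.** Let $r_j=y_j-a_j-p_j+q_j$ be the *residual* of gate $j$. The alarm $g$ is the maximum, over all $i$ and $j$, of the following tests.

- T1: $|r_j|-\delta$ and $|z|-4$.
- T2: $\min(z+2,\ X_i-\delta,\ 1-X_i-\delta)$ and $\min(2-z,\ Y_i-\delta,\ 1-Y_i-\delta)$.
- T3: $\min(2-|z|,\ -t,\ |X_i-Y_i|-\frac12)$.
- T4: $\min(2-|z|,\ t,\ |Y_i-X_i^+|-\frac12)$ and $\min(2-|z|,\ t,\ |X_i-Y_i^-|-\frac12)$.

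A test is *quiet* if it is at most $-\gamma$.

**Consequences of stationarity.** The slacks satisfy $p_j=(-a_j)_+\pm\varepsilon$ and $q_j=(a_j-1)_+\pm\varepsilon$. The derivative of the $j$th bracket in $a_j$ is $-r_j$. Therefore
$$r_j=y_j-[\![a_j]\!]\pm2\varepsilon,\qquad y_j=[\![a_j+f_j]\!]\pm\varepsilon .\tag{3}$$
Here the *load* $f_j$ equals $\sum_k(\partial a_k/\partial y_j)\,r_k$, with an additional term $12\eta b_+\pm6\varepsilon$ if $j$ is a gate of $Y$. The additional term is at most $0.1$ in magnitude. Using $z+(-z-t)_++(t-z)_+=\max(|z|,|t|)$, we also get
$$\partial_z\Phi=\eta\big(\max(|z|,|t|)-3-2b_+\big)\pm\big(3\varepsilon+6\max_j|r_j|\big).\tag{4}$$

Call gate $j$ *locked* if $[\![a_j+f_j]\!]=[\![a_j]\!]$. By (3), a locked gate has $|r_j|\le3\varepsilon$. We will use the following observation.

> $(*)$ Suppose all gates of one register are locked, and in the other register either all gates or all hold gates are locked. Suppose also that $b\le0$ or that $Y$ is locked. Then $|r_j|\le\delta/4$ for every $j$.

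Indeed, the unlocked gates then form an acyclic graph whose paths contain at most $D$ gates. By (3), each unlocked gate has $|r_j|\le9\varepsilon+B\max_k|r_k|$, where $k$ ranges over the gates that it feeds. Backward induction gives $|r_j|\le9\varepsilon(B+1)^D=\delta/4$.

**Proof of (a) and (c).** Assume $g<\gamma$. We show that $t\le3.1$, and that either all tests are quiet or a register holds a solution.

Say that a variable *reads* a bit if it is within $2\delta$ of that bit. Call a gate *firm at $0$* if $a_j\le-\frac12$, and *firm at $1$* if $a_j\ge\frac32$. By T1, all residuals are below $\frac32\delta$ in magnitude, so all loads are below $\frac12$. A firm gate is therefore locked, and its value is within $\varepsilon$ of its bit.

If the literals that read bits determine the Boolean value of an AND or OR gate, then that gate is firm at this value. For a register gate at $1$ this also requires that $\rho$ read $0$, which holds when $t\ge-3.1$.

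By T1 again, $z$ is interior. So (4) gives
$$\max(|z|,|t|)=3+2b_+\pm0.1 .\tag{5}$$
Note that $b<0$ if $z>0$, and also if $Y$ reads a nonzero string.

*Case 1: $|z|\le2-\gamma$.* By T2, the registers $X,Y$ read strings $v,v'$. So $X^+$ reads $\mathrm{suc}(v)$ and $Y^-$ reads $\mathrm{pre}(v')$. By (5), $|t|\ge2.9$, so $\tau$ is firm. If $t<0$, then T3 gives $v=v'$. If $t>0$, then T4 gives $v'=\mathrm{suc}(v)$ and $v=\mathrm{pre}(v')$.

Suppose $v'=0$. Since $\mathrm{suc}(\mathrm{pre}(0))\ne0$, we have $t<0$ and $v=0$. All register gates are then firm at $0$.

Suppose $v'\ne0$. Then $b<0$, so $|t|\le3.1$ by (5). A register gate reading $0$ has all three of its AND gates firm at $0$. A register gate reading $1$ has an AND gate firm at $1$, because one of $\alpha,\beta$ is always firm at $1$.

In both situations the registers are firm. By $(*)$ and the relations between $v$ and $v'$, every test is quiet.

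*Case 2: $z>2-\gamma$.* By T2, $X$ reads a string $v$. Since $b<0$, (5) gives $|z|,|t|\le3.1$. The signal $\alpha$ is firm at $1$ and $\beta$ is firm at $0$. So $X$ is firm at $v$, and the hold gates of $Y$ are firm at $0$. By $(*)$, T1 is quiet, and so is the first part of T2.

If $z\ge2+\gamma$, the remaining tests are quiet too. Otherwise $|t|\ge2.9$ by (5). Then $Y$ is firm at $v$ if $t<0$, and at $\mathrm{suc}(v)$ if $t>0$. Every test is quiet unless $\mathrm{pre}(\mathrm{suc}(v))\ne v$, in which case $v$ is a solution.

*Case 3: $z<-2+\gamma$.* By T2, $Y$ reads a string $v'$. If $v'=0$ then $b>1.9$, which contradicts (5) because $|z|,|t|\le5$. So $v'\ne0$ and $b<0$. The argument of case 2 now applies with the registers exchanged. It gives $|t|\le3.1$, and every test is quiet unless $\mathrm{suc}(\mathrm{pre}(v'))\ne v'$. In that case $v'$ is a solution.

**Proof of (b).** Let $t=-5$. By (3), $|r_j|\le2$ for all $j$. The gate $\rho$ has input $M_2$ and load at most $4mM_1$ in magnitude, so $\rho\ge\frac12$. Each register gate then has input at most $8-M_1/2=-6N-2$ and load at most $6N+1$. So both registers are locked, with values at most $\varepsilon$, and $(*)$ applies.

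Now (4) reads $\partial_z\Phi=\eta\,(2-2(-z)_+\pm0.1)$. Stationarity forces $-\frac32<z<-\frac12$, and every test is quiet. $\square$

### A.3. Closing the loop

We evaluate the alarm using geometrically decreasing weights, a standard device (Krentel, 1990). Give each node $\nu$ of the formula $g$ a variable $s_\nu\in[0,1]$ and an input $c_\nu$:

- at a leaf, $c_\nu$ is the affine function at that leaf;
- at a max node, $c_\nu=\sum s_{\nu'}-\frac12$, summed over its children;
- at a min node, $c_\nu=\frac12-\sum(1-s_{\nu'})$.

Let $h(\nu)$ be the height of $\nu$, and set
$$\Psi=\Phi-\sum_\nu\lambda^{h(\nu)+1}s_\nu c_\nu .$$
Choose an inverse polynomial $\lambda<\min(\gamma,\varepsilon)/2$ so that each partial derivative of $\Psi$ in $\mathbf w$ is within $\varepsilon/2$ of that of $\Phi$. Let $s$ be the variable at the root and $H$ the height of the root. With a polynomial $\Lambda>2\sup|\partial_t\Psi|+2$, define
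$$\boldsymbol\xi=\nabla\Psi+\Lambda\big(s-\tfrac12\big)\mathbf e_t .$$

Consider a $\lambda^{H+2}$-stationary point of $\boldsymbol\xi$. Its component $\mathbf w$ is $\varepsilon$-stationary for $\nabla_{\mathbf w}\Phi$. Each node has at most one parent, so $\partial\Psi/\partial s_\nu=-\lambda^{h(\nu)+1}(c_\nu\pm\lambda)$. By induction on height, $s_\nu=1$ if the subformula at $\nu$ is at least $\gamma$, and $s_\nu=0$ if it is at most $-\gamma$.

If $g\ge\gamma$, then $s=1$, which forces $t=-5$ and contradicts (b). If $g\le-\gamma$, then $s=0$, which forces $t=5$ and contradicts (a). So $|g|<\gamma$, and (c) yields a solution.

Now rescale the box to $[0,1]^n$. Round the coefficients to a sufficiently fine inverse-polynomial grid, and clear denominators. We have shown that it is PPAD-hard to find an $\varepsilon_1$-stationary point of
$$\boldsymbol\xi(\mathbf w)=\mathbf M\mathbf w+\mathbf c+\Lambda w_2\mathbf e_1,\tag{6}$$
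where $\mathbf M$ is symmetric, all coefficients are polynomially bounded integers, and $\varepsilon_1$ is inverse polynomial.

### A.4. Conversion to a block game

We first make the interactions bipartite. Let $\kappa=1+\max_i\sum_j|M_{ij}|$. By diagonal dominance, $\kappa\mathbf I-\mathbf M=\mathbf F^\intercal\mathbf F$, where $\mathbf F$ has polynomially many rows of the form $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_j$. Every $\mathbf e_i$ occurs, so we may take the first row to be $\mathbf e_2$.

Introduce a variable $u_j\in[-2,2]$ for each row of $\mathbf F$. Give all variables the common loss
$$\tfrac\kappa2\|\mathbf w\|^2+\tfrac12\|\mathbf u\|^2+\mathbf c^\intercal\mathbf w-\mathbf u^\intercal\mathbf F\mathbf w,$$
and add $\Lambda w_1u_1$ to the loss on the $\mathbf w$ side. The derivative of each variable $v$'s loss has the form $\kappa_v(v-a_v)$, where $\kappa_v\in\{1,\kappa\}$ and $a_v$ is affine in the other side.

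Next we replace each square by a staircase. Staircase approximations of derivatives are also used by Bernasconi et al. (2026b). Suppose $v$ has range $[l,l+L]$, where $L\in\{1,4\}$. Replace $v$ by $K$ two-action players with mixing probabilities $v^1,\dots,v^K$. In the losses, replace the term $\frac{\kappa_v}2v^2$ by
$$\frac{\kappa_vL}K\sum_k\theta_kv^k,\qquad\theta_k=l+\frac{kL}K,$$
and substitute $v=l+\frac LK\sum_kv^k$ everywhere else.

The losses are now affine in each side, and they differ by a product of two affine functions, one of each side. An affine function on a product of simplices is the restriction of a linear one. So this is a block game with $\mathbf P-\mathbf Q=\mathbf a\mathbf b^\intercal$.

The two actions of player $v^k$ differ in loss by $\frac{\kappa_vL}K(\theta_k-a_v)$. In a $K^{-2}$-equilibrium, $v^k=1$ if $\theta_k<a_v-1/K$, and $v^k=0$ if $\theta_k>a_v+1/K$. Hence each $v$ is within $O(1/K)$ of the projection of $a_v$ onto its range. In particular, $\mathbf u=\mathbf F\mathbf w+O(1/K)$ coordinatewise.

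Let $w_i'=[\![a_{w_i}]\!]$. Then $\mathbf w'$ satisfies the stationarity conditions exactly for the vector
$$\kappa(\mathbf w'-\mathbf a_{\mathbf w})=\kappa\mathbf w'+\mathbf c-\mathbf F^\intercal\mathbf u+\Lambda u_1\mathbf e_1 .$$
This vector differs from the field (6) at $\mathbf w'$ by at most $\mathrm{poly}/K$, where the polynomial does not depend on $K$. For a sufficiently large polynomial $K$, the point $\mathbf w'$ is $\varepsilon_1$-stationary for (6). This proves proposition 9. $\square$
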